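\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{\bf Efficient integration of local spatial models\\ when the models outnumber the replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Large neuroimaging studies can be analyzed by fitting Gaussian process models on small sets of locations and integrating the results. The recursive integration estimator of Hector, Reich and Eloyan is asymptotically normal when the partition is fixed and the number $N$ of replicates grows. From the same local models we build an estimator whose studentized distribution is within $O(N^{-1/2}\log^3N)$ of normal, up to the failure probability of a pilot, uniformly in the number $S$ of locations and in the number of resolutions. It attains the efficiency bound for the local models, whereas recursive integration can miss this bound by a factor of order $S^{1-\epsilon}$. For covariance parameters, efficiency requires only that the number of local moment conditions be $o(N^2)$. We prove that no estimator can improve on this threshold.
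\end{abstract}

\section{Introduction}
\label{sec:introduction}

Studies of functional connectivity ask how the correlation between brain locations changes with covariates such as age or diagnosis. \citet{HRE} answered this question for two brain regions, containing 3674 voxels, with a Gaussian process whose covariance depends on the covariates. Moving from two regions to the whole brain, or from a pooled cohort to one clinic, can leave far more voxels than replicates. Guarantees that treat the spatial domain as fixed say little about such analyses.

Suppose that $N$ independent replicates are observed at $S$ locations. \citet{HRE} partition the locations recursively into $M$ resolutions, specify a likelihood on each of the finest sets, and merge the local scores one resolution at a time by the generalized method of moments (GMM) of \citet{Hansen}. They never evaluate the covariance between different sets. Their Theorem 1 states that, for a fixed partition, the resulting estimator satisfies
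\begin{equation}
\sqrt N(\widehat\theta_r-\theta_0)\stackrel{d}{\to}\mN(0,j_0^{-1}),\qquad N\to\infty,
\label{e:HRE}
\end{equation}
where $j_0$ is a recursively defined Godambe information. This leaves open what happens when $S$ and $M$ grow, and whether $j_0$ is the most that the local models can deliver.

Several lines of work bear on these questions. Composite likelihoods \citep{Varin} do not adapt their weights to the dependence between sets. Sparse approximations \citep{SunStein,Schaefer}, simulation-based weights \citep{HectorLenzi} and the efficiency theory of the full likelihood \citep{Castruccio} rely on a model for that dependence. Closest to our setting are the GMM integration methods of \citet{HS2020,HS2021}, the first of which lets the number of sets diverge, and work on efficient estimation from marginal models \citep{BRW,Prokhorov}. Weights estimated from a sample covariance matrix cause bias when moment conditions are numerous \citep{Altonji,NeweySmith}, and that matrix is singular once they outnumber the replicates. The efficiency results known to us for unstructured weight matrices accordingly need $o(N)$ moment conditions, and usually far fewer \citep{DIN}.

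We strengthen \eqref{e:HRE} by changing the integration step. Under bounds on the covariates and on the eigenvalues of the covariance matrices, our estimator has a finite-sample normal approximation and converges at rate $(NS)^{-1/2}$, with no restriction on $S$ or $M$. Its information reaches the bound $j_\star\succeq j_0$ for the local models, and the gain can be a power of $S$. For covariance parameters, the bound is reached with up to $o(N^2)$ moment conditions, without sparsity or decay of the dependence, and this range is sharp. The reason is that, for Gaussian data, the optimal weights can be learned from \emph{pairs} of replicates.

The ingredients have precedents. \citet{Browne} built normal-theory weights from products of sample covariances. Products over distinct replicates are used to estimate quadratic functionals in high dimensions \citep{CZZ}, where a sample size of order the square root of the dimension can suffice \citep{KongValiant}. Sample splitting for GMM weights appears in \citet{Altonji}, and our iteration is a stochastic approximation \citep{RobbinsMonro}. The new contributions are the uniform theory, the sharp threshold for efficient integration, and the separation from $j_0$.

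Section \ref{sec:method} sets out the model, the estimator and its theory. Section \ref{sec:comparisons} compares the estimator with recursive integration and with the full likelihood, and Section \ref{sec:discussion} discusses its limits. All proofs are in the Appendix.

\section{Paired Model Integration Framework}
\label{sec:method}

\subsection{Problem set-up}

We observe independent vectors $y_i\sim\mN(X_i\beta_0,C_i)$ in $\R^S$, $i=1,\ldots,N$. The design matrix $X_i$ and the covariance $C_i$ are functions of covariates, on which we condition.

Let $\mP$ be the collection of ordered pairs of locations that lie in a common set at the finest resolution. More generally, $\mP$ may be any symmetric collection containing these pairs. Let $b$ be the largest number of locations paired with any one location, itself included. Write $\Pi$ for the map that sets to zero all matrix entries outside $\mP$, and $\mL$ for the space of symmetric matrices supported on $\mP$. The local models state that
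\[
\Pi C_i=D_i(\gamma_0),
\]
where $D_i(\cdot)$ is a known function with values in $\mL$ and $\gamma$ includes the nugget variance. They supply at most $Sb$ moment conditions on $\gamma$ for each covariate value. The entries of $C_i$ outside $\mP$ are not modeled. The parameter is $\theta=(\beta,\gamma)\in\R^p$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $v^{\otimes2}=vv^\top$.

\subsection{The Information in the Local Models}

The mean and covariance parts of the problem have the same form. Each has a space of weights, a residual $r_i$, derivatives $d_{ia}$ indexed by the coordinates $a$ of its parameter, and a variance operator $\mV_i$:
\[
\begin{array}{lll}
 & \text{mean part} & \text{covariance part}\\[2pt]
\text{weights} & W\in\R^S & W\in\mL\\
\langle W,W'\rangle & W^\top W' & \tfrac12\tr(WW')\\
r_i(\theta) & y_i-X_i\beta & \Pi\{(y_i-X_i\beta)^{\otimes2}\}-D_i(\gamma)\\
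d_{ia}(\gamma) & \text{column $a$ of }X_i & \partial D_i(\gamma)/\partial\gamma_a\\
\mV_iW & C_iW & \Pi(C_iWC_i).
\end{array}
\]
We write $|W|^2=\langle W,W\rangle$. Omitted arguments are true values, and subscripts $\beta$ and $\gamma$ identify the part when needed. By the Gaussian moment formulas, the residuals of the two parts are centered and uncorrelated, and within each part
\begin{equation}
\Cov(\langle W,r_i\rangle,\langle W',r_i\rangle)=\langle W,\mV_iW'\rangle .
\label{e:cov}
\end{equation}
We assume the following in both parts, for a known $\kappa\ge2$.
\begin{itemize}
\item[(C1)] The eigenvalues of every $C_i$ lie in $[1/\kappa,\kappa]$.
\item[(C2)] On $|\gamma-\gamma_0|\le1/\kappa$, each $D_i$ is twice continuously differentiable, and $|d_{ia}(\gamma)|$ and $|\partial d_{ia}(\gamma)/\partial\gamma_{a'}|$ are at most $\kappa\sqrt S$.
\item[(C3)] For every vector $v$, $\sum_{i=1}^N|\sum_av_ad_{ia}|^2\ge NS|v|^2/\kappa$.
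\end{itemize}
For fixed $S$ these are ordinary regularity conditions for a model with bounded covariates. Condition (C3) asks for identifiability only on average over the sets.

By (C1), $\mV_i$ is self-adjoint with eigenvalues in $[\kappa^{-2},\kappa^2]$. The optimal weights, in the sense of \citet{Heyde}, and the corresponding information are
\[
W^\star_{ia}=\mV_i^{-1}d_{ia},\qquad J=\sum_{i=1}^N\bigl\{\langle W^\star_{ia},d_{ia'}\rangle\bigr\}_{a,a'},\qquad J_\star=\diag(J_\beta,J_\gamma).
\]
Note that $J_\beta=\sum_iX_i^\top C_i^{-1}X_i$ is the Fisher information of the full likelihood.

\begin{proposition}
\label{p:bound}
Fix $S$. Let the covariates be independent and identically distributed, let (C1) and (C2) hold almost surely, and suppose that $j_\star=\lim J_\star/N$ is nonsingular.
\begin{itemize}
\item[(a)] Every linear combination of the local scores has Godambe information at most $j_\star$. In particular, $j_0\preceq j_\star$.
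\item[(b)] There is a smooth Gaussian family through the true distribution that obeys the local models and has Fisher information $j_\star$ at $\theta_0$.
\end{itemize}
\end{proposition}

By (b) and the convolution theorem \citep[Theorem 8.8]{vdV}, no estimator that is regular under the local models has asymptotic covariance smaller than $j_\star^{-1}$.

\subsection{Paired Model Integration}

\subsubsection{Weights from Pairs of Replicates}

Consider first sets of one location, with mean zero, $C_i=C$ and common variance $\gamma$. The optimal weights solve $(C\circ C)w=\one$, where $\circ$ is the entrywise product. The GMM estimates $C\circ C$ from the $N$ vectors $y_i\circ y_i$. However, $y_i\circ y_j$ has covariance $C\circ C$ for every $i\ne j$, and there are about $N^2/2$ such vectors.

In general, take two disjoint batches of $n$ residual vectors, with $\widehat C=n^{-1}\sum_ju_j^{\otimes2}$ and $\widehat C'=n^{-1}\sum_j(u'_j)^{\otimes2}$. In the mean part put $\widehat\mV W=\widehat CW$. In the covariance part put
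\begin{equation}
\widehat\mV W=\tfrac12\Pi(\widehat CW\widehat C'+\widehat C'W\widehat C)
=\frac1{2n^2}\sum_{j,k}(u_j^\top Wu'_k)\,\Pi(u_ju_k'^\top+u'_ku_j^\top).
\label{e:pairs}
\end{equation}
Neither $\widehat C$ nor $\widehat C'$ is formed. Each set computes its contribution to the numbers $u_j^\top Wu'_k$. These contributions are added from the finest resolution to the coarsest, and the totals are sent back to the sets.

\subsubsection{Integration Procedure}

Choose batch sizes $n_\beta,n_\gamma\ge1$, with maximum $n$, and a number of sweeps $T$. Using the covariates only, divide the replicates into a pilot sample, at most $G$ training classes of $2Tn$ replicates each, and an estimation sample $\mE$. Let $f=1-|\mE|/N$. Assign each $i\in\mE$ to one class, and measure the quality of the match by
\[
\omega^2=\frac1N\sum_{i\in\mE}\omega_i^2,\qquad
\omega_i=\max_j\Bigl\{\|C_i-C_j\|+S^{-1/2}\max_a|d_{ia}-d_{ja}|\Bigr\},
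\]
where $j$ runs over the class assigned to $i$ and $a$ runs over both parts. Exact matching on the covariates gives $\omega=0$.

Compute a preliminary estimate $\widetilde\theta$ from the pilot sample, and set $u_j=y_j-X_j\widetilde\beta$ in the training classes. Then carry out the following steps in each part, with its own batch size.
\begin{enumerate}
\item For each class and coordinate $a$, let $\widetilde d=d_{ja}(\widetilde\gamma)$ for the first member $j$ of the class. Starting from $W^0=0$, compute
\begin{equation}
W^t=\operatorname{proj}\bigl\{W^{t-1}+\kappa^{-2}(\widetilde d-\widehat\mV_tW^{t-1})\bigr\},\qquad t=1,\ldots,T.
\label{e:sweep}
\end{equation}
Here $\widehat\mV_t$ uses two new batches from the class, and $\operatorname{proj}$ is projection onto the ball $|W|\le\kappa^3\sqrt S$. Set $W_{ia}=W^T$ for all $i\in\mE$ assigned to the class.
\item Define the sensitivity $\Lambda(\gamma)=\sum_{i\in\mE}\{\langle W_{ia},d_{ia'}(\gamma)\rangle\}_{a,a'}$. If the smallest singular value of $\Lambda(\widetilde\gamma)$ is below $NS/(4\kappa^3)$, replace every $W_{ia}$ by $d_{ia}(\widetilde\gamma)$ and recompute $\Lambda$.
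\item Put $g_i(\theta)=\{\langle W_{ia},r_i(\theta)\rangle\}_a$ and $\Psi(\theta)=\sum_{i\in\mE}g_i(\theta)$. Let $\widehat\beta$ solve the linear equation $\Psi_\beta=0$. Obtain $\widehat\gamma$ from $\widetilde\gamma$ by $\lceil\log_2(NS)\rceil$ applications of
\[
F(\gamma)=\gamma+\Lambda_\gamma(\widetilde\gamma)^{-1}\Psi_\gamma(\widehat\beta,\gamma).
\]
\item Compute $\Lambda(\widehat\gamma)^{-1}\{\sum_{i\in\mE}g_i(\widehat\theta)^{\otimes2}\}\Lambda(\widehat\gamma)^{-\top}$. Let $\widehat\Sigma=\diag(\widehat\Sigma_\beta,\widehat\Sigma_\gamma)$ collect the two results.
\end{enumerate}
If a step is undefined, the output may be set arbitrarily. The fallback weights in step 2 are a local version of the inversion-free weights of \citet{ACS}.

For fixed $p$, step 1 takes $O[GTS\{n_\beta+n_\gamma(n_\gamma+b)\}]$ operations, and the other steps take $O\{NSb\log(NS)\}$. They invert no matrix larger than $p\times p$. For comparison, one evaluation of all the local likelihoods takes order $NSb^2$ operations when each replicate has its own covariance.

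\subsection{Estimating Function Theory}

Let $\Phi_p$ be the standard normal distribution on $\R^p$. Suppose that the pilot satisfies
\begin{equation}
P\bigl(\sqrt S\,|\widetilde\beta-\beta_0|+|\widetilde\gamma-\gamma_0|>\delta\bigr)\le\pi_0 .
\label{e:pilot}
\end{equation}
Least squares on $N_0$ replicates that satisfy (C3) has $S\,\E|\widetilde\beta-\beta_0|^2=O(1/N_0)$. For $\gamma$, any consistent estimator will do, such as a consistent local maximum likelihood estimator from one set.

\begin{theorem}
\label{t:main}
There are constants $c_0,c>0$, depending only on $\kappa$ and $p$, with the following property. Assume (C1)--(C3) and \eqref{e:pilot}, with $N\ge3$ and $f,\delta\le c_0$. Then, for all $S$, $b$, $M$, $G$, $T$, $n_\beta$ and $n_\gamma$:
\begin{itemize}
\item[(a)] With probability at least $1-\pi_0-c/N$, the eigenvalues of $NS\,\widehat\Sigma$ lie in $[1/c,c]$. Moreover,
\[
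\sup_{A\ \mathrm{convex}}\bigl|P\{\widehat\Sigma^{-1/2}(\widehat\theta-\theta_0)\in A\}-\Phi_p(A)\bigr|\le\pi_0+\frac{c\log^3N}{\sqrt N}.
\]
\item[(b)] In each part,
\[
\E\min\bigl\{1,\|J^{1/2}\widehat\Sigma J^{1/2}-I\|\bigr\}\le\pi_0+c\Bigl(\nu+f+\delta^2+\omega^2+e^{-T/c}+\frac{\log^2N}{\sqrt N}\Bigr),
\]
where $\nu_\beta=S/n_\beta$ and $\nu_\gamma=b/n_\gamma+Sb/n_\gamma^2$.
\end{itemize}
\end{theorem}

The proof of (a) conditions on the weights. Steps 1 and 2 keep them bounded and informative however noisy the training is. The proof of (b) treats \eqref{e:sweep} as a perturbed contraction, whose noise is governed by the $n_\gamma^2$ pairs in \eqref{e:pairs}. The next result is the counterpart of \eqref{e:HRE}.

\begin{corollary}
\label{c:efficient}
Let $N\to\infty$, with $S$, $b$ and $M$ free to vary, and let (C1)--(C3) hold with fixed $\kappa$ and $p$. Suppose that the covariates lie in a fixed compact metric space, on which $C_i$ in spectral norm and $S^{-1/2}d_{ia}$ are equicontinuous. Suppose also that a pilot using $o(N)$ replicates satisfies \eqref{e:pilot} with $\delta,\pi_0\to0$. Then the procedure can be tuned so that
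\begin{align*}
J_\gamma^{1/2}(\widehat\gamma-\gamma_0)&\stackrel{d}{\to}\mN(0,I)\qquad\text{if } Sb=o(N^2),\\
J_\star^{1/2}(\widehat\theta-\theta_0)&\stackrel{d}{\to}\mN(0,I)\qquad\text{if } S=o(N).
\end{align*}
In the second case, step 1 can be kept to $o(NSb)$ operations. In particular, in the setting of Proposition \ref{p:bound}, $\sqrt N(\widehat\theta-\theta_0)\stackrel{d}{\to}\mN(0,j_\star^{-1})$.
\end{corollary}

The condition $Sb=o(N^2)$ cannot be relaxed, even in the simplest model and with unlimited computation.

\begin{theorem}
\label{t:lower}
Let $y_i\sim\mN(0,\gamma R)$, where $\gamma\in[1/2,2]$ and $R$ is an unknown correlation matrix with eigenvalues in $[1/18,9]$. Take sets of one location, so that $b=1$ and
\[
J_\gamma=\frac{N}{2\gamma^2}\,\one^\top(R\circ R)^{-1}\one .
\]
Let $N\to\infty$, with $S=S_N$ even. There are estimators $\widehat\gamma$ such that
\begin{equation}
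\sup_{\gamma,R}\ \sup_t\bigl|P_{\gamma,R}\{J_\gamma^{1/2}(\widehat\gamma-\gamma)\le t\}-\Phi_1(-\infty,t]\bigr|\to0
\label{e:uniform}
\end{equation}
if and only if $S=o(N^2)$.
\end{theorem}

To prove necessity, we give a hidden subset of the locations many weak correlations. An efficient estimator must give these locations less weight. When $S$ is of order $N^2$ or larger, the data cannot reliably identify them.

\section{Efficiency Comparisons}
\label{sec:comparisons}

We first compare $j_\star$ with $j_0$. Recursive integration is optimal at each merge, but its losses can compound over the resolutions.

\begin{proposition}
\label{p:gap}
For every $\epsilon>0$ there are an integer $q$ and correlation matrices $R$ of arbitrarily large order $S$, with eigenvalues in $[1/q,4]$, such that the following holds. In the model $y_i\sim\mN(\beta\one,\gamma R)$ with $\gamma_0=1$, there is a recursive partition into single locations, with at most $q$ subsets at each split, for which
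\[
(j_0^{-1})_{\beta\beta}\ge S^{-\epsilon},\qquad (j_\star^{-1})_{\beta\beta}\le4/S .
\]
\end{proposition}

In this example the asymptotic variance in \eqref{e:HRE} hardly decreases as locations are added, and even the sample mean does better. Theorem \ref{t:main}(a) gives our estimator the rate $(NS)^{-1/2}$ for every $S$.

We next compare with the full likelihood. The connectivity model of \citet[equation (1)]{HRE} uses a nonstationary Gaussian kernel of the type in \citet{Paciorek}, plus a nugget, on a lattice of voxels. Suppose that the covariates are bounded and that the parameter is near $\theta_0$. The kernel and its derivatives then decay faster than exponentially, so (C1), (C2) and equicontinuity hold uniformly in $S$. Condition (C3) holds if the sets have bounded size and a fixed fraction of them have average information bounded below. Enlarging $\mP$ then recovers the Fisher information $\mI_\gamma$ of the full likelihood.

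\begin{proposition}
\label{p:fisher}
Let the locations lie in $\mathbb Z^d$, and let $D_i(\gamma)=\Pi C_i(\gamma)$ for a full covariance model satisfying (C1)--(C3). Suppose that the $(s,s')$ entries of $C_i$ and $\partial C_i/\partial\gamma_a$ are at most $\kappa e^{-|s-s'|/\kappa}$ in absolute value. If $\mP$ contains all pairs within distance $w$, then
\[
(1-\epsilon_w)\mI_\gamma\preceq J_\gamma\preceq\mI_\gamma ,
\]
where $\epsilon_w$ depends only on $w,\kappa,p,d$ and tends to $0$ as $w\to\infty$.
\end{proposition}

The constants in Theorem \ref{t:main} do not depend on $b$, so $w$ may grow slowly. For the connectivity model, $\widehat\gamma$ then attains the Cram\'er--Rao bound whenever $S=o(N^2)$. Here each set also needs the outcomes within distance $w$ of it.

\section{Discussion}
\label{sec:discussion}

Our results concern a new estimator built from the local models of \citet{HRE}. We do not claim that their estimator is valid for growing partitions. Proposition \ref{p:gap} shows that its limit variance can be far from optimal even when the recursive weights are known exactly.

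Uniformity in $S$ rests on (C1). This condition permits unstructured dependence between distant locations, but it excludes a dominant common factor and increasingly dense sampling of a fixed region. We also assume bounded covariates and a known bound $\kappa$. Joint normality is essential to the use of pairs, because it makes the variance of the local moments a function of $C_i$. Sharpness of the threshold has been proved for $b=1$ and for covariance parameters, and the best dependence on a growing $b$ remains open. Finally, our evidence is theoretical, and the choice of batch sizes in practice needs numerical study.

\appendix

\section{Proof of Proposition \ref{p:bound}}

Let $g_i^\star$ stack the variables $\langle W^\star_{ia},r_i\rangle$ from both parts. Averaging over the covariates, $\V(g_i^\star)=j_\star$. Consider a function $\langle W,r_i(\theta)\rangle$ with covariate-dependent weights. Its expected derivative in a coordinate $a$ of its own part is $-\E\langle W,d_{ia}\rangle=-\E\langle W,\mV_iW^\star_{ia}\rangle$. Its expected derivative in a coordinate of the other part is zero. By \eqref{e:cov}, its sensitivity therefore equals its covariance with $g_i^\star$. Dependence of $W$ on $\theta$ changes nothing, since $r_i$ is conditionally centered.

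Every local score is a sum of functions of this form, and the estimating function defining $j_0$ is a linear transformation of the local scores. The matrix Cauchy--Schwarz inequality gives (a).

For (b), take the mean $X_i\beta$ and the covariance
\[
C_i+D_i(\gamma)-D_i(\gamma_0)+\sum_a(\gamma-\gamma_0)_a\bigl\{C_iW^\star_{ia}C_i-\Pi(C_iW^\star_{ia}C_i)\bigr\}.
\]
It is positive definite near $\gamma_0$, uniformly in the covariates, and its image under $\Pi$ is $D_i(\gamma)$. Its derivative in $\gamma_a$ at $\gamma_0$ is $C_iW^\star_{ia}C_i$, because $\Pi(C_iW^\star_{ia}C_i)=d_{ia}$. The score at $\theta_0$ is thus $g_i^\star$. \qed

\section{Proof of Theorem \ref{t:main} and Corollary \ref{c:efficient}}

In this section $c$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $p$, and may change between lines. We choose $c_0\le1/\kappa$ small relative to them. We may assume that $N$ exceeds any such constant, as the claims are otherwise trivial. We condition on the pilot sample and assume that the error in \eqref{e:pilot} is at most $\delta$. This accounts for the terms $\pi_0$.

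\begin{lemma}
\label{l:noise}
Let $u_1,\ldots,u_n,u'_1,\ldots,u'_n$ be independent Gaussian vectors, not necessarily centered, whose second-moment matrices have norm at most $2\kappa$. For fixed $W$,
\[
\E|\widehat\mV W-\E\widehat\mV W|^2\le c\nu|W|^2,
\]
where $\nu=S/n$ in the mean part and $\nu=b/n+Sb/n^2$ in the covariance part.
\end{lemma}

\begin{proof}
Write $\bar C=\E\widehat C$ and $E=\widehat C-\bar C$, and similarly for the second batch. Any Gaussian variable $Z$ has $\E Z^4\le3(\E Z^2)^2$. By independence and Cauchy--Schwarz,
\[
\E(v^\top Ev')^2\le12\kappa^2|v|^2|v'|^2/n .
\]
Take $v$ to be a coordinate vector and $v'$ a column of a fixed matrix $B$. Summing over all entries, or only over those in $\mP$, gives
\begin{equation}
\E\|EB\|_F^2\le\frac{cS}n\|B\|_F^2,\qquad \E\|\Pi(EB)\|_F^2\le\frac{cb}n\|B\|_F^2 .
\label{e:two}
\end{equation}
The first bound, for a single column, settles the mean part. In the covariance part,
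\[
\widehat CW\widehat C'-\bar CW\bar C'=EW\bar C'+\bar CWE'+EWE'.
\]
The second bound in \eqref{e:two} and the symmetry of $\mP$ show that the first two terms contribute at most $c(b/n)\|W\|_F^2$. For the third, condition on $E'$ and use both bounds:
\[
\E\|\Pi(EWE')\|_F^2\le\frac{cb}n\,\E\|WE'\|_F^2\le\frac{cSb}{n^2}\|W\|_F^2 .
\]
Symmetrization does not increase the Frobenius norm.
\end{proof}

\paragraph{Step 1: the trained weights.}
Fix $i\in\mE$ and a coordinate $a$, and write $W^\star=W^\star_{ia}$. Since $|W^\star|\le\kappa^3\sqrt S$, projection in \eqref{e:sweep} does not increase the distance to $W^\star$. Before projection, the error is
\[
(I-\kappa^{-2}\mV_i)(W^{t-1}-W^\star)+\kappa^{-2}\bigl\{(\widetilde d-d_{ia})-(\widehat\mV_t-\mV_i)W^{t-1}\bigr\}.
\]
The operator $I-\kappa^{-2}\mV_i$ has norm at most $1-\kappa^{-4}$, and $|\widetilde d-d_{ia}|\le c\sqrt S(\omega_i+\delta)$.

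Each $u_j$ in the class has second moment $C_j+\{X_j(\widetilde\beta-\beta_0)\}^{\otimes2}$. This matrix has norm at most $2\kappa$ and is within $\omega_i+c\delta^2$ of $C_i$. Hence $|(\E\widehat\mV_t-\mV_i)W|\le c(\omega_i+\delta)|W|$.

The batches in sweep $t$ are independent of $W^{t-1}$, and $|W^{t-1}|\le c\sqrt S$. By Lemma \ref{l:noise}, $x_t=(\E|W^t-W^\star|^2/S)^{1/2}$ satisfies
\[
x_t\le(1-\kappa^{-4})x_{t-1}+c(\omega_i+\delta+\sqrt\nu),\qquad x_0\le c .
\]
Let $\Delta^2=(NS)^{-1}\sum_{i\in\mE}\sum_a|W_{ia}-W^\star_{ia}|^2$, computed before any replacement by fallback weights. Iterating the recursion and summing gives
\begin{equation}
\E\Delta^2\le c(e^{-T/c}+\omega^2+\delta^2+\nu).
\label{e:Delta}
\end{equation}

\paragraph{Step 2: the conditional variance.}
Now condition on the training classes as well. The weights are then fixed, and the $g_i$, $i\in\mE$, are independent and centered. Let $J_\mE$ be the part of the sum $J$ that comes from $\mE$. By (C1)--(C3) and $f\le c_0$,
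\begin{equation}
\frac{NS}{2\kappa^3}I\preceq J_\mE\preceq J\preceq cNS\,I,\qquad \|J-J_\mE\|\le cfNS .
\label{e:J}
\end{equation}
The fallback weights have $\Lambda(\widetilde\gamma)\succeq NS\,I/(4\kappa)$, by (C2), (C3) and $f,\delta\le c_0$. So, whichever weights are used,
\begin{equation}
|W_{ia}|\le c\sqrt S,\qquad \|\Lambda(\widetilde\gamma)^{-1}\|\le\frac c{NS},\qquad \|\Lambda(\gamma)-\Lambda(\gamma')\|\le cNS|\gamma-\gamma'|
\label{e:safe}
\end{equation}
for $\gamma,\gamma'$ in the ball of (C2). In particular, $\Lambda=\Lambda(\gamma_0)$ has $\|\Lambda^{-1}\|\le c/(NS)$.

Put $V=\V(\Psi)$ and $\Sigma=\Lambda^{-1}V\Lambda^{-\top}$. Let $\Psi^\star$ be $\Psi$ with the weights $W^\star_{ia}$. By \eqref{e:cov}, $\V(\Psi^\star)=J_\mE$ and $\Cov(\Psi,\Psi^\star)=\Lambda$. Therefore
\begin{equation}
\Sigma-J_\mE^{-1}=\V\bigl\{\Lambda^{-1}(\Psi-\Psi^\star)+(\Lambda^{-1}-J_\mE^{-1})\Psi^\star\bigr\}\succeq0 .
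\label{e:pyth}
\end{equation}
As $\|V\|\le cNS$, it follows that the eigenvalues of $NS\,\Sigma$ lie in $[1/c,c]$.

If the trained weights are kept, then $\|\V(\Psi-\Psi^\star)\|\le cNS\Delta^2$ and $\|\Lambda-J_\mE\|\le cNS\Delta$. Equations \eqref{e:J} and \eqref{e:pyth} give
\begin{equation}
\|J^{1/2}\Sigma J^{1/2}-I\|\le c(\Delta^2+f).
\label{e:loss}
\end{equation}
The trained weights satisfy $\|\Lambda(\widetilde\gamma)-J_\mE\|\le cNS(\Delta+\delta)$. By \eqref{e:J}, they are replaced only if $\Delta\ge1/c$. The left side of \eqref{e:loss} is always at most $c$, so \eqref{e:loss} holds in that case too.

\paragraph{Step 3: linearization.}
Put $\ell=\log N$ and $e_i=y_i-X_i\beta_0$. A polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies $\|Q\|_{L^m}\le(m-1)^{k/2}\|Q\|_{L^2}$ for $m\ge2$ \citep[Theorem 5.10]{Janson}. Thus $\E|g_i|^4\le cS^2$. Taking $m=3\ell$ in Markov's inequality also gives, for $k\le4$,
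\[
P\bigl(|Q|>c\,\ell^{k/2}\|Q\|_{L^2}\bigr)\le N^{-3}.
\]
For the matrix weights of the covariance part, $\E|X_i^\top W_{ia}e_i|^2\le cS^2$. Hence, with probability at least $1-c/N$, in both parts
\begin{equation}
|\Psi|\le c\ell\sqrt{NS},\qquad \Bigl\|\sum_{i\in\mE}g_i^{\otimes2}-V\Bigr\|\le c\ell^2S\sqrt N,
\label{e:event1}
\end{equation}
and for all matrix weights
\begin{equation}
\Bigl|\sum_{i\in\mE}X_i^\top W_{ia}e_i\Bigr|\le c\ell S\sqrt N,\qquad \max_{i\in\mE}|X_i^\top W_{ia}e_i|\le c\ell S .
\label{e:event2}
\end{equation}
We work on this event.

The error $z=\widehat\beta-\beta_0$ equals $\Lambda_\beta^{-1}\Psi_\beta$, so $|z|\le c\ell/\sqrt{NS}$. Replacing $\beta_0$ by $\widehat\beta$ changes coordinate $a$ of $g_i$ in the covariance part by
\begin{equation}
-z^\top X_i^\top W_{ia}e_i+\tfrac12z^\top X_i^\top W_{ia}X_iz .
\label{e:shift}
\end{equation}
The second term is $O(\ell^2\sqrt S/N)$. With \eqref{e:event2}, this gives $\Psi_\gamma(\widehat\beta,\gamma_0)=\Psi_\gamma+O(\ell^2\sqrt S)$.

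The Jacobian of $F$ is $I-\Lambda_\gamma(\widetilde\gamma)^{-1}\Lambda_\gamma(\gamma)$. By \eqref{e:safe}, its norm is at most $1/2$ on the ball $|\gamma-\gamma_0|\le c_0$. Also $|F(\gamma_0)-\gamma_0|\le c\ell/\sqrt{NS}\le c_0/2$. So $F$ is a contraction of this ball into itself. Its fixed point $\bar\gamma$ satisfies $|\bar\gamma-\gamma_0|\le c\ell/\sqrt{NS}$ and $|\widehat\gamma-\bar\gamma|\le1/(NS)$.

Expanding $\Psi_\gamma(\widehat\beta,\bar\gamma)=0$ about $\gamma_0$ yields $\Lambda_\gamma(\bar\gamma-\gamma_0)=\Psi_\gamma+O(\ell^2\sqrt S)$. Stack the two parts from here on, so that $\Lambda$, $V$ and $\Sigma$ are block diagonal. We have shown that
\begin{equation}
\sqrt{NS}\,\bigl|\widehat\theta-\theta_0-\Lambda^{-1}\Psi\bigr|\le c\ell^2/\sqrt N .
\label{e:linear}
\end{equation}

\paragraph{Step 4: studentization.}
By \eqref{e:event2}, \eqref{e:shift} and (C2), $|g_i(\widehat\theta)-g_i|\le c\ell^2\sqrt{S/N}$ for every $i\in\mE$. By \eqref{e:event1}, $\sum_i|g_i|^2\le cNS$. Cauchy--Schwarz and \eqref{e:event1} then show that, in each part, $\sum_ig_i(\widehat\theta)^{\otimes2}$ is within $c\ell^2S\sqrt N$ of $V$. Together with \eqref{e:safe}, this gives
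\begin{equation}
NS\|\widehat\Sigma-\Sigma\|\le c\ell^2/\sqrt N .
\label{e:sandwich}
\end{equation}
The eigenvalue claim in (a) follows. Part (b) follows from \eqref{e:Delta}, \eqref{e:loss} and \eqref{e:sandwich}.

The inverse square root is Lipschitz on symmetric matrices with eigenvalues in $[1/c,c]$. By \eqref{e:event1}, \eqref{e:linear} and \eqref{e:sandwich},
\[
\bigl|\widehat\Sigma^{-1/2}(\widehat\theta-\theta_0)-Y\bigr|\le c\ell^3/\sqrt N,\qquad Y=\sum_{i\in\mE}Y_i,\quad Y_i=\Sigma^{-1/2}\Lambda^{-1}g_i .
\]
The $Y_i$ are independent and centered, $\V(Y)=I$, and $\sum_i\E|Y_i|^3\le c/\sqrt N$. For such a sum, \citet{Bentkus} bounds $|P(Y\in A)-\Phi_p(A)|$ over convex $A$ by an absolute constant times $p^{1/4}\sum_i\E|Y_i|^3$. The outer and inner parallel sets of a convex set at distance $t$ are convex, and their $\Phi_p$-measures differ from that of the set by at most $4p^{1/4}t$ \citep{Ball}. Taking $t=c\ell^3/\sqrt N$ and averaging over the conditioning variables completes (a). \qed

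\begin{proof}[Proof of Corollary \ref{c:efficient}]
Take $n_\gamma=\lceil t\sqrt{Sb}\rceil$. Take $n_\beta=\lceil tS\rceil$ if $S=o(N)$, and $n_\beta=1$ otherwise. Since $b\le S$, we have $\nu_\gamma\le t^{-1}+t^{-2}$, and $\nu_\beta\le t^{-1}$ when $S=o(N)$. In either case of the corollary, $G,T,t$ can tend to infinity so slowly that $GTn=o(N)$. Then $f\to0$.

Divide the covariate space into at most $G$ cells whose diameters tend to zero. Form a class in every cell that has at least $2Tn$ non-pilot replicates, and assign the rest of that cell to it. The other cells hold $o(N)$ replicates, each with $\omega_i\le c$ under any assignment. Equicontinuity gives $\omega\to0$.

By Theorem \ref{t:main}(b) and \eqref{e:J}, $J^{1/2}\widehat\Sigma^{1/2}\to I$ in probability in the relevant parts. The limits now follow from Theorem \ref{t:main}(a). Step 1 of the procedure costs $O(GTt^2S^2b)$, which is $o(NSb)$ if $GTt^2=o(N/S)$. For the last claim, apply the result conditionally on the covariates and use $J_\star/N\to j_\star$ almost surely.
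\end{proof}

\section{Proof of Theorem \ref{t:lower}}

Conditions (C1)--(C3) hold with $\kappa=36$, and the average of the squared outcomes is a uniformly consistent pilot. If $S=o(N^2)$, Corollary \ref{c:efficient} applies along every sequence $(\gamma,R)$, with tuning that depends only on $N$ and $S$. This gives \eqref{e:uniform}.

For the converse, pass to a subsequence on which $m=S/2$ satisfies $N^2/m=O(1)$, and suppose that \eqref{e:uniform} holds.

\paragraph{Step 1: a random correlation matrix.}
For $k=1,\ldots,m$, independently draw $a_k$ uniformly from the unit sphere of $\R^m$ and $\rho_k$ uniformly from $\{0,2^{-1/2}\}$. Let $B$ have rows $\rho_ka_k^\top$, and put
\[
R=LL^\top,\qquad L=\begin{pmatrix}I&0\\B&\diag\{(1-\rho_k^2)^{1/2}\}\end{pmatrix}.
\]
This is a correlation matrix. An $m\times m$ standard Gaussian matrix has norm $\{2+o_P(1)\}\sqrt m$, and its row lengths are uniformly $\{1+o_P(1)\}\sqrt m$. Hence $\|B\|\le2$ with probability tending to one. On that event $\|L\|\le3$ and $\|L^{-1}\|\le3\sqrt2$, so $R$ has eigenvalues in $[1/18,9]$.

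Let $w$ have its first $m$ entries equal to $7/8$ and its remaining entries equal to $1-\rho_k^2$. Entries $l$ and $m+k$ of $(R\circ R)w$ are
\[
\frac78+\sum_k\rho_k^2(1-\rho_k^2)a_{kl}^2,\qquad
1-\rho_k^2+\rho_k^2\Bigl\{\frac78+\sum_{l\ne k}\rho_l^2(1-\rho_l^2)(a_k^\top a_l)^2\Bigr\}.
\]
We have $\E\rho_k^2(1-\rho_k^2)=1/8$. Each sum has independent terms, given $a_k$ in the second case, and is within $O(m^{-1/2})$ of $1/8$ in $L^2$. Thus $\E|(R\circ R)w-\one|^2=O(1)$. The Schur product theorem gives $R\circ R\succeq I/18$ on the event above. Therefore
\begin{equation}
\one^\top(R\circ R)^{-1}\one=\one^\top w+o_P(m)=\tfrac{13}8m+o_P(m).
\label{e:oracle}
\end{equation}

\paragraph{Step 2: what efficiency would imply.}
Let $P_\gamma$ be the law of the data averaged over $R$. This is a smooth scale family, so its Fisher information $\mI$ for $\log\gamma$ is constant. Fix $h>0$ and put $\gamma_h=\exp(h/\sqrt{Nm})$. By \eqref{e:uniform} and \eqref{e:oracle}, $\sqrt{Nm}(\widehat\gamma-1)$ converges to $\mN(0,16/13)$ under $P_1$ and to $\mN(h,16/13)$ under $P_{\gamma_h}$.

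The Hellinger affinity $\int(dP\,dQ)^{1/2}$ cannot decrease on passing to a function of the data. Apply this to finer and finer interval partitions for $\sqrt{Nm}(\widehat\gamma-1)$. The upper limit of the affinity of $P_1$ and $P_{\gamma_h}$ is then at most that of the two normal laws, which is $\exp(-13h^2/128)$.

The square-root density moves in $L^2$ at speed $\sqrt{\mI}/2$ as a function of $\log\gamma$. Hence
\[
2\{1-\exp(-13h^2/128)\}\le\frac{h^2}4\liminf\frac{\mI}{Nm}.
\]
Letting $h\to0$ gives
\begin{equation}
\liminf\mI/(Nm)\ge13/16 .
\label{e:need}
\end{equation}

\paragraph{Step 3: the information in the mixture.}
Take $\gamma=1$. The outcomes at the first $m$ locations form a standard Gaussian $N\times m$ matrix $U$. The outcomes at location $m+k$ form the vector
\[
v_k=\rho_kUa_k+(1-\rho_k^2)^{1/2}\varepsilon_k,\qquad\varepsilon_k\sim\mN(0,I_N).
\]
Given $R$, the score for $\log\gamma$ is $\frac12(\|U\|_F^2-Nm)+\frac12\sum_k(|\varepsilon_k|^2-N)$. The mixture score is its conditional expectation given the data. Given $U$, the variables $(\rho_k,a_k,\varepsilon_k,v_k)$ are independent and identically distributed over $k$. Dropping the index $k$,
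\begin{equation}
\frac{\mI}{Nm}=\frac12+\frac14\,\E\bigl[\{\E(\xi\mid U,v)\}^2\bigr],\qquad\xi=\frac{|\varepsilon|^2-N}{\sqrt N}.
\label{e:mix}
\end{equation}

We next replace $a$ by a $\mN(0,I/m)$ vector. The first $N$ coordinates of these two vectors are within $\tau=2(N+3)/(m-N-3)$ in total variation \citep{DF}. By rotation invariance, so are the two joint laws of $(\xi,U,v)$, and $\tau\to0$. Write $\E'$ for expectation under the new law.

Let $\phi=\E(\xi\mid U,v)$, and let $\phi_K$ be $\phi$ truncated to $[-K,K]$. Since $\E\xi^4$ is bounded, $\E(\phi-\phi_K)^2=O(K^{-2})$, and
\begin{align*}
\E\phi^2&=\E(2\xi\phi_K-\phi_K^2)+O(K^{-2})\\
&\le\E'(2\xi\phi_K-\phi_K^2)+O(K^{-2}+K\sqrt\tau+K^2\tau).
\end{align*}
The last expectation is at most $\E'[\{\E'(\xi\mid U,v)\}^2]$. Letting $K\to\infty$ slowly, we see that it suffices to bound this quantity.

Under the new law, $v\sim\mN(0,\Omega)$ given $(U,\rho)$, where $\Omega=I+\rho^2(\Gamma-I)\succeq I/2$ and $\Gamma=UU^\top/m$. Note that
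\begin{equation}
\E\|\Gamma-I\|_F^2=N(N+1)/m=O(1),\qquad \E\{\tr(\Gamma-I)\}^2=2N/m .
\label{e:wishart}
\end{equation}
Gaussian conditioning gives
\[
\E'(\xi\mid U,v,\rho)=(1-\rho^2)(v^\top\Omega^{-2}v-\tr\Omega^{-1})/\sqrt N .
\]
Given $(U,\rho)$, the difference between $v^\top\Omega^{-2}v-\tr\Omega^{-1}$ and $|v|^2-N$ has mean $\tr(I-\Omega)$ and variance $2\|\Omega^{-1}-\Omega\|_F^2\le18\|\Omega-I\|_F^2$. By \eqref{e:wishart}, the conditional expectation above equals $(1-\rho^2)\zeta+o(1)$ in $L^2$, where $\zeta=(|v|^2-N)/\sqrt N$. Also $\E'(\zeta^2\mid\rho)\to2$ and $\E(1-\rho^2)^2=5/8$. Consequently,
\begin{equation}
\E'\bigl[\{\E'(\xi\mid U,v)\}^2\bigr]=\frac54-\E'\{\zeta^2\,\V'(\rho^2\mid U,v)\}+o(1),
\label{e:missing}
\end{equation}
where $\V'$ is the variance under the new law.

\paragraph{Step 4: the missing information is positive.}
Let $p_0$ and $p_1$ be the new densities of $(U,v)$ given $\rho=0$ and $\rho^2=1/2$. The term subtracted in \eqref{e:missing} is
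\[
\int\zeta^2\frac{p_0p_1}{8(p_0+p_1)}\ge\frac1{16}\int\zeta^2\min(1,p_1/p_0)\,p_0 .
\]
For $\lambda\ge1/2$ we have $\lambda^{-1}-1+\log\lambda\le2(\lambda-1)^2$. By \eqref{e:wishart}, the divergence $\int p_0\log(p_0/p_1)$ is therefore bounded. The negative part of its integrand has integral at most $1$. Markov's inequality gives a constant $K'$ such that $p_1/p_0\ge e^{-K'}$ with $p_0$-probability at least $3/4$.

Under $p_0$, $\zeta$ converges to $\mN(0,2)$, so $|\zeta|\ge1/2$ with probability at least $1/2$ for large $N$. The subtracted term is then at least $e^{-K'}/256$. By \eqref{e:mix} and \eqref{e:missing}, $\limsup\mI/(Nm)<1/2+5/16=13/16$. This contradicts \eqref{e:need}. \qed

\section{Proofs for Section \ref{sec:comparisons}}

\begin{proof}[Proof of Proposition \ref{p:gap}]
In the recursion of \citet[Section 2.4]{HRE}, each set stacks the estimating functions $\phi$ of its subsets and passes on $sv^{-1}\phi$, where $s$ and $v$ are their sensitivity and covariance. The matrix $j_0$ is the Godambe information of the final function. In our model $s$ and $v$ do not couple $\beta$ with $\gamma$. It therefore suffices to follow the functions that are linear in $y-\beta\one$, up to scale.

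Let $1/\eta\ge10$ be an integer, put $q=4/\eta^2$, and define
\[
H=\begin{pmatrix}1&1-4\eta&1-\eta-\eta^2\\1-4\eta&1&1-\eta-\eta^2\\1-\eta-\eta^2&1-\eta-\eta^2&1\end{pmatrix},\qquad
h=\frac1{4\eta}\begin{pmatrix}1+\eta\\1+\eta\\-2(1-\eta)\end{pmatrix}.
\]
Direct calculation gives $\one^\top h=1$, $Hh=\frac12(1-2\eta-\eta^2)\one$ and $|h|^2\ge1/(3\eta^2)$. One eigenvalue of $H$ is $4\eta$. The other two have sum $3-4\eta$ and product $2\eta^2(1-2\eta-\eta^2)$. All three therefore lie in $[2/q,3]$.

With $\bar P=\one_q\one_q^\top/q$, set
\[
Q=\bar P\otimes I_3+(I_q-\bar P)\otimes\frac{qH-I_3}{q-1},\qquad u=\frac{\one_q\otimes h}{\sqrt q\,|h|}.
\]
The diagonal blocks of $Q$ equal $H$, and its eigenvalues lie in $[1/q,4]$. Moreover, $|u|=1$, $Qu=u$ and $(\one^\top u)^2=q/|h|^2\le12$.

Start from $R_0=1$ and $u_0=1$, and define
\[
R_{k+1}=Q\otimes u_ku_k^\top+I_{3q}\otimes(R_k-u_ku_k^\top),\qquad u_{k+1}=u\otimes u_k .
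\]
By induction, $R_ku_k=u_k$ and the eigenvalues of $R_k$ lie in $[1/q,4]$. Since $Q$ has unit diagonal, $R_{k+1}$ has $3q$ diagonal blocks equal to $R_k$. In particular, $R_k$ is a correlation matrix of order $S=(3q)^k$. Partition the locations of $R_{k+1}$ into $q$ groups, split each group into three copies of the locations of $R_k$, and continue recursively.

We claim that the recursion for $R_k$ produces a multiple of $u_k^\top(y-\beta\one)$. This is clear for $k=0$. If it holds for $k$, the $3q$ copies within $R_{k+1}$ produce functions with equal sensitivities and with covariance proportional to $Q$. Each triple is merged with weights proportional to $H^{-1}\one$, hence to $h$. The $q$ results are exchangeable, so they receive equal weights. The outcome is a multiple of $u_{k+1}^\top(y-\beta\one)$, as claimed.

Thus
\[
(j_0)_{\beta\beta}=\frac{(\one^\top u_k)^2}{u_k^\top R_ku_k}\le12^k=S^{\log12/\log(3q)},
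\]
which is at most $S^\epsilon$ for small $\eta$. On the other hand, $(j_\star)_{\beta\beta}=\one^\top R_k^{-1}\one\ge S/4$. Both information matrices are diagonal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:fisher}]
For a unit vector $v$, put $\dot C_i=\sum_av_a\partial C_i/\partial\gamma_a$ and $A_i=C_i^{-1}\dot C_iC_i^{-1}$. Completing the square gives
\[
v^\top(\mI_\gamma-J_\gamma)v=\sum_{i=1}^N\min_{W\in\mL}\tfrac12\bigl\|C_i^{1/2}(W-A_i)C_i^{1/2}\bigr\|_F^2\ge0 .
\]
Fix $\epsilon>0$. In $A_i$, replace $C_i^{-1}$ by a polynomial in $C_i$ that approximates $1/x$ on $[1/\kappa,\kappa]$. Then set to zero the entries of $C_i$ and $\dot C_i$ beyond a fixed distance. The spectral norms of the discarded parts are bounded by their absolute row sums, which are uniformly small for a large distance.

This produces a symmetric matrix $W_i$ with $\|W_i-A_i\|\le\epsilon$, supported on pairs within a distance that depends only on $\epsilon,\kappa,p,d$. Once $w$ exceeds that distance, $W_i\in\mL$ and the sum is at most $\kappa^2\epsilon^2NS/2$. Finally, $v^\top\mI_\gamma v\ge v^\top J_\gamma v\ge NS/\kappa^3$.
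\end{proof}

\end{document}
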